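# Base Three Is Optimal for Linear-Size Monotone Programs for Graph Scan Statistics

Claude

*Autonomous unpublished manuscript*

Scan statistics locate anomalies in a network by maximizing a score over connected sets of at most $k$ nodes. Cadena, Chen, and Vullikanti solve this problem with a dynamic program whose cost is linear in the size of the graph and exponential in $k$, with stated base $2e$. We determine the smallest base attainable at linear size by *monotone programs*, which are sequences of nondecreasing operations, such as max, min, and addition, chosen without looking at the node weights. The answer is 3. For infinitely many $k$, we construct graphs with $m=3^{k+o(k)}$ edges on which every randomized monotone program for the Berk–Jones, higher criticism, or Kolmogorov–Smirnov statistic needs $3^{k-o(k)}m$ operations. The proof uses no complexity assumption. We match it with a randomized monotone program that uses $3^{k+o(k)}(n+m)$ operations on every graph with $n$ nodes and $m$ edges, for arbitrary real weights. For algorithms outside the model, we give a reduction from a form of max-plus convolution.

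CCS Concepts: • **Theory of computation** → **Fixed parameter tractability**; *Circuit complexity*

Additional Key Words and Phrases: Scan statistics, connected subgraphs, color coding, dynamic programming, monotone lower bounds

## 1 INTRODUCTION

An outbreak, a contaminant, or a burst of online activity often appears as a small connected group of nodes with unusual readings. Graph scan statistics search for such a group by scoring every connected set and reporting the best one. The networks are large and the groups are small, so it is natural to accept a running time that is exponential in the solution size $k$, provided that it is *linear* in the size of the graph.

Cadena et al. (2019) gave a general framework of this kind. They color the nodes at random with $k$ colors, find the heaviest connected set with distinct colors by dynamic programming, and repeat about $e^k$ times. The dynamic program only adds weights and takes maxima, so the magnitude of the weights does not affect its cost. This matters because their refinement step creates heavy "supernodes," and their parametric scores involve large counts.

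Their stated cost is $O(2^km)$ per coloring. The analysis sums $2^{|T|}$ over the possible sizes of a color set $T$, whereas the recurrence visits every $T$. As written, it therefore costs $O(3^km)$, and the overall base is $3e$. Two questions follow. Can a better dynamic program achieve $2^km$ per coloring? And how much of the factor $e^k$ is needed?

As an illustration, consider an anomaly made of three branches that meet at a junction. There are about $3^k$ ways to divide the colors among the branches, and the recurrence pays this price at every possible junction. It is not evident that it must. The input has only one weight per node, and different junctions might share their work. Indeed, when the solution is a path, base 2 is attainable in near-linear time, with no factor $e^k$ (Nederlof 2025). We show that for connected sets the factor $e^k$ can also be removed, but no monotone computation avoids the factor $3^k$.

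### 1.1 Contributions

1. *An unconditional lower bound for monotone programs.* On a family of graphs, every randomized monotone program for the Berk–Jones, higher criticism, or Kolmogorov–Smirnov statistic has size $3^{k-o(k)}m$ (Theorem 3.1). This holds for 0/1 weights, for a single fixed coloring, and on inputs where exact refinement merges nothing.
2. *A matching algorithm.* A randomized program using only max, min, and addition computes the maximum weight of a connected $k$-set in $3^{k+o(k)}(n+m)$ operations (Theorem 5.4). To our knowledge, this is the smallest base known for this problem with arbitrary weights in near-linear time, in any model. It extends to supernodes, edge costs, and, at pseudo-polynomial cost, baseline counts.
3. *A reduction for unrestricted algorithms.* A near-linear algorithm with base $c$ for polynomially bounded integer weights would find the heaviest zero-sum triple in three arrays of prime length $N$ in randomized time $N^{1+\log_3c+o(1)}$ (Theorem 6.1).

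## 2 RELATED WORK

Table 1 compares the methods closest to ours. We refer to Cadena et al. (2019) for heuristics and applications.

**Table 1. Exponential Bases of Related Methods**

| Method | Applies to | Weights | Monotone | Base |
|---|---|---|---|---|
| Color coding (Cadena et al. 2019) | Connected sets | Arbitrary | Yes | $3e$ (stated: $2e$) |
| Algebraic fingerprints (Cadena et al. 2017) | Connected sets | Small integers | No | 2 |
| Product families (Fomin et al. 2014) | Multilinear terms of circuits | Large integers | No | 3.8408 |
| Dynamic representative sets (Nederlof 2025) | Paths, skewed circuits | Arbitrary | Yes | 2 |
| **Our algorithm** | Connected sets | Arbitrary | Yes | **3** |
| **Our lower bound, at linear size** | Connected sets | 0/1 | Yes | **3** |

### 2.1 Algorithms for Connected Sets of Bounded Size

The framework of Cadena et al. (2019) combines color coding (Alon et al. 1995) with a recurrence of the type introduced by Dreyfus and Wagner (1971). Known improvements fall into three groups.

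1. *Algebraic methods.* Fast subset convolution (Björklund et al. 2007) and multilinear detection (Koutis and Williams 2016; Cadena et al. 2017) reach base 2. They use cancellation, and their exact versions pay polynomially for the magnitude of the weights.
2. *Methods with a higher power of $n$.* Weighted Steiner tree with $k$ terminals has base $2+\delta$ at the price of a polynomial whose degree grows as $\delta\to0$ (Fuchs et al. 2007).
3. *Representative sets.* Fomin et al. (2014) handle unions of two large partial solutions with base 3.8408. Nederlof (2025) obtains base 2 for recurrences that add one element at a time.

Nederlof's work is the closest to our algorithm. We borrow his division of the colors into blocks, his two-sided invariant, and his blockwise max–min update. The new step is to attach a whole branch at once. The branches are solved recursively on subsets of the colors, as in divide-and-color (Chen et al. 2009).

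### 2.2 Lower Bounds for Monotone Computation

Lower bounds for programs using only max and addition go back to Jerrum and Snir (1982). They do not cover the min operation, which Nederlof's algorithm and ours both use. We therefore work with monotone real circuits (Pudlák 1997; Haken and Cook 1999).

Our proof adapts the approximation method of Razborov (1985), in the form used for triangles by Alon and Boppana (1987), to zero-sum triples. Quadratic and nearly quadratic monotone bounds are known for computing *all* outputs of a Boolean convolution (Grinchuk and Sergeev 2011; Paterson 2017). We need a bound for a single output, which those results do not give.

### 2.3 Connections to Convolution Problems

Alman and Vassilevska Williams (2026) refuted the 3SUM, APSP, and min-plus convolution hypotheses. Stoian (2026) used their work to break base 3 for min-sum subset convolution. Chan et al. (2026) obtain 3SUM algorithms through a reduction to a form of subset convolution. Section 4 connects the same two kinds of problems for the opposite purpose, and packs many partition problems into one small graph.

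## 3 PRELIMINARIES

Let $G=(V,E)$ have $n$ nodes and $m$ edges, and let $\mathrm{Nbr}(v)$ be the set of neighbors of $v$. Each node has a real weight $w(v)$, and $W(S)=\sum_{v\in S}w(v)$. We write $\psi_i$ for the maximum weight of a connected set of exactly $i$ nodes. An empty maximum is $-\infty$. Given a coloring of the nodes, a set is *colorful* if its nodes have distinct colors.

### 3.1 Non-Parametric Scan Statistics

Fix a significance level $\alpha\in(0,1)$. Significant nodes have weight 1 and the others have weight 0. A non-parametric score has the form $F(S)=\Phi(i,j)$, where $S$ contains $i$ significant and $j$ non-significant nodes. We call the score *regular* if:

1. $\Phi$ is nondecreasing in $i$ and nonincreasing in $j$;
2. $\Phi(\lambda i,\lambda j)=\lambda^d\Phi(i,j)$ for a constant $d>0$;
3. $\Phi$ is positive and strictly increasing in $i$ when $i/(i+j)>\alpha$.

The Berk–Jones score is $(i+j)\,KL(i/(i+j),\alpha)$, set to zero when $i/(i+j)\le\alpha$. It is regular with $d=1$: where it is positive and $j>0$, its partial derivatives are
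$$\log\frac{i}{(i+j)\alpha}>0\qquad\text{and}\qquad\log\frac{j}{(i+j)(1-\alpha)}<0.$$
The higher criticism and Kolmogorov–Smirnov scores, truncated at zero, are constant multiples of $\max\{0,(1-\alpha)i-\alpha j\}/\sqrt{i+j}$. They are regular with $d=1/2$. The weight $W(S)$ itself is also regular.

### 3.2 Monotone Programs

A *monotone program* for a fixed graph takes the node weights as inputs and may use constants. Each operation applies a function, nondecreasing in both arguments, to two earlier values in $\mathbb R\cup\{-\infty\}$. The *size* is the number of operations. A *randomized* monotone program is a distribution over such programs that does not depend on the weights, and its size is the largest size in its support.

The program may depend on $G$ and $k$ in any way. The model thus includes the color-coding dynamic program, with any number of colors, any choice of colorings, and any preprocessing of the graph structure.

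**Limitations of the model.** It excludes subtracting one computed value from another, and branching on the weights. Some restriction is necessary, since algebraic methods achieve base 2 for 0/1 weights.

### 3.3 Problem Formulation

**Problem 1.** *Given $G$, node weights, a score $F$, and an integer $k$, compute $OPT(F,k)$, the maximum of $F(S)$ over nonempty connected sets with $|S|\le k$.*

For a regular score, $OPT(F,k)$ is the maximum of $\Phi(\psi_i,i-\psi_i)$ over the sizes $i\le k$ with $\psi_i>-\infty$. This is a nondecreasing function of each $\psi_i$. A monotone program for $\psi_1,\dots,\psi_k$ therefore solves Problem 1 with $O(k)$ further operations.

### 3.4 Hardness

**Theorem 3.1.** *Let $F$ be a regular score. For infinitely many $k$ and every integer $M\ge3^k$, there is a graph without isolated nodes, with $M\le m\le2^{O(\sqrt k\log k)}M\log M$, that has the following property. Every randomized monotone program that outputs $OPT(F,k)$ with probability at least $2/3$ on each 0/1 weight vector has size at least*
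$$\frac{3^k\,m}{2^{O(\sqrt k\log k+\sqrt{\log m})}}.$$
*The bound still holds if the significant nodes are promised to be pairwise non-adjacent. It also holds if the maximum is restricted to sets that are colorful under a certain fixed $k$-coloring.*

Exact refinement merges adjacent significant nodes, so it does nothing under this promise. The theorem therefore applies to the "effective solution size" of Cadena et al. (2019) as well.

**Corollary 3.2.** *If randomized monotone programs of size $O(c^k(n+m)^p)$ solve Problem 1 for a regular score, for all $G$ and $k$, then $c\ge3^{2-p}$. Size $c^k(n+m)^{1+o(1)}+2^{O(k)}$ requires $c\ge3$.*

*Proof.* For the first claim, take $M=3^k$. Then $n+m=3^{k+o(k)}$ and the size is at least $9^{k-o(k)}$. For the second, take $M=2^{Ck}$ with $C$ large enough that the additive term is at most $M$. □

## 4 LOWER BOUND FOR NON-PARAMETRIC SCAN STATISTICS

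We prove Theorem 3.1 using two ideas. We first identify a problem on $3N$ bits that needs almost $N^2$ monotone operations. We then encode it in a graph with only about $N^2/3^k$ edges.

### 4.1 First Idea: Zero-Sum Triples

Let $N$ be prime, and call the members of $\mathcal V=\{1,2,3\}\times\mathbb Z_N$ *variables*. A *triple* is a set $\{(1,y_1),(2,y_2),(3,y_3)\}$ with $y_1+y_2+y_3=0$. A subset of $\mathcal V$ is *triple-free* if it contains no triple. We identify subsets with their 0/1 indicator vectors.

**Lemma 4.1.** *Let $\tau$ be real. Suppose that a randomized monotone program outputs at least $\tau$ on each triple, and less than $\tau$ on each triple-free set, in each case with probability at least $2/3$. Then its size is at least $N^2/2^{O(\sqrt{\log N})}$.*

The proof does not involve graphs and is given in the Appendix.

### 4.2 Second Idea: Many Triples per Junction

Fix an integer $t\ge2$, let $q=3t^2$, and suppose $N\ge3^q$. Divide $U=\{0,\dots,q-1\}$ into groups $U_1,\dots,U_t$ of size $3t$. For $A\subseteq U$, let $r(A)=\sum_{e\in A}2^e\bmod N$. Since $N>2^q$, the map $r$ is injective.

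An ordered partition $(A_1,A_2,A_3)$ of $U$ is *balanced* if $|A_j\cap U_i|=t$ for all $i$ and $j$. The central trinomial coefficient is the largest one, so the number $\Pi$ of balanced partitions satisfies
$$\frac{3^q}{(3t+1)^{2t}}\le\Pi=\binom{3t}{t,t,t}^t\le3^q.\tag{1}$$

A *junction* is a vector $x\in\mathbb Z_N^3$ with $x_1+x_2+x_3=-r(U)$. For each balanced partition, the values $y_j=x_j+r(A_j)$ sum to zero, and we say that $x$ *covers* this triple.

A uniformly random junction covers a given triple with probability $\Pi/N^2$. There are $N^2$ triples, so $\lceil3(N^2/\Pi)\ln N\rceil$ independent junctions cover all of them with probability at least $1-1/N$. Fix such a covering set $\Gamma$. Necessarily $|\Gamma|\ge N^2/\Pi$.

**The graph.** There are two kinds of nodes, *routers* and *sensors*. The routers form $\Lambda=3t+4$ layers, arranged as a center with three legs $j=1,2,3$.

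- The center layer has one router for each $x\in\Gamma$.
- For $1\le i\le t$, layer $i$ of leg $j$ has a router $(j,i,y,A)$ for each $y\in\mathbb Z_N$ and each $t$-element set $A\subseteq U_i$.
- The last layer of leg $j$ has a router $(j,y)$ for each $y\in\mathbb Z_N$.

The coordinate $y$ holds a running sum. The edges between routers are all those of the forms
$$x\sim(j,1,x_j+r(A),A),\qquad (j,i,y,A)\sim(j,i+1,y+r(A'),A'),\qquad (j,t,y,A)\sim(j,y).$$

The sensors are the elements of $U$, an *input node* $v_{j,y}$ for each variable, and some *markers*, each of which belongs to one layer.

- A center router is adjacent to the $t+1$ markers of its layer.
- Router $(j,i,y,A)$ is adjacent to the elements of $A$ and to the single marker of its layer.
- Router $(j,y)$ is adjacent to $v_{j,y}$ and to the $t$ markers of its layer.

No two sensors are adjacent, and every router has exactly $\Delta=t+1$ sensor neighbors. We set
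$$k=\Lambda(\Delta+1)=q+10t+8.$$

There are at most $8^t$ choices for $A$ in a layer, so $m=O(8^t|\Gamma|+t\,64^tN)$. Using (1) and $N\le N^2/3^q$, we obtain
$$\frac{N^2}{3^q}\le m\le\frac{N^2}{3^q}\cdot2^{O(t\log t)}\log N.\tag{2}$$

Call a connected set *perfect* if it has exactly $\Lambda$ routers and $\Delta\Lambda$ sensors.

**Lemma 4.2.** *(a) Let $S$ be connected with $2\le|S|\le k$, and let it have $z$ routers. Then $z\ge1$ and $S$ has at most $\Delta z$ sensors. Unless $S$ is perfect, it has fewer than $\Delta\Lambda$ sensors.*

*(b) The input nodes of a perfect set form a triple, and every triple arises in this way.*

*Proof.* (a) Each sensor of $S$ has a router neighbor in $S$. The number of sensors is thus at most $\min\{\Delta z,k-z\}$. This equals $\Delta\Lambda$ when $z=\Lambda$ and is smaller otherwise.

(b) In a perfect set, $\Lambda$ neighborhoods of size $\Delta$ cover $\Delta\Lambda$ sensors. These neighborhoods are therefore pairwise disjoint and contained in $S$. Two routers of one layer share a marker, so $S$ has exactly one router in each layer.

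Each sensor of $S$ has exactly one neighbor in $S$, so the routers of $S$ are connected by themselves. The layers are arranged in a tree, which forces the routers chosen in consecutive layers to be adjacent.

The three sets chosen in $U_i$ are disjoint, so they partition $U_i$. Let $A_j$ be the union of the sets chosen along leg $j$. Then $(A_1,A_2,A_3)$ is balanced, and leg $j$ ends at $y_j=x_j+r(A_j)$, where $x$ is the center router of $S$. These three values sum to zero.

Conversely, each triple is covered by some $x\in\Gamma$ through some balanced partition. The corresponding routers, together with their sensor neighbors, form a perfect set. □

### 4.3 Proof of Theorem 3.1

Let $t$ be large and $M\ge3^k$. Choose a prime $N$ between $\sqrt{3^qM}$ and $2\sqrt{3^qM}$. Then $3^q\le N\le2M$, and (2) gives the stated range for $m$.

Given $X\subseteq\mathcal V$, declare significant all elements of $U$, all markers, and the input nodes of the variables in $X$. These nodes are pairwise non-adjacent. Let
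$$\tau=\Phi(\Delta\Lambda,\Lambda)=\Lambda^d\Phi(\Delta,1).$$
By regularity, $\Phi(\Delta,1)$ is positive for large $t$ and nondecreasing in $t$. Hence $\tau$ exceeds the score of any single node when $t$ is large.

If $X$ is a triple, Lemma 4.2(b) gives a set with score $\tau$. Now suppose that $X$ is triple-free. Consider a connected set $S$ with $2\le|S|\le k$ and $z$ routers, and recall that routers are non-significant.

- If $z<\Lambda$, then $F(S)\le\Phi(\Delta z,z)=z^d\Phi(\Delta,1)<\tau$.
- If $z\ge\Lambda$, then $S$ has fewer than $\Delta\Lambda$ significant nodes. Otherwise it would be perfect with all its sensors significant, and $X$ would contain a triple. Thus $F(S)\le\Phi(\Delta\Lambda-1,\Lambda)<\tau$ for large $t$.

After we fix all weights other than those of the input nodes, any program for $OPT(F,k)$ satisfies the hypothesis of Lemma 4.1. By (2) and $k=q+O(t)$, its size is at least
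$$\frac{N^2}{2^{O(\sqrt{\log N})}}\ge\frac{3^k\,m}{2^{O(\sqrt k\log k+\sqrt{\log m})}}.$$

Finally, use one color for the routers of each layer, one for the input nodes of each leg, and a separate color for every other sensor. This takes exactly $k$ colors and makes every perfect set colorful. The same argument therefore applies to the maximum over colorful sets. □

## 5 A MATCHING ALGORITHM

We now remove the factor $e^k$. We use many more than $k$ colors, so that few colorings are needed, and compress the resulting tables. Our merging step requires exact values for one of its two arguments. We arrange for that argument to be small enough to compute recursively.

### 5.1 First Idea: Sketching the Tables

Let $k\ge2$ and $s=\lceil\sqrt k\rceil$. We use $s$ *blocks* of $s^2$ colors each. For a color set $A$, let $A_i$ be its part in block $i$. The *profile* of $A$ is $\mathbf a=(|A_1|,\dots,|A_s|)$, and $|\mathbf a|=|A|$. We only consider profiles whose entries are at most $s$. There are $s^{O(s)}$ of them.

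**Lemma 5.1.** *Under a uniformly random coloring, a fixed set of at most $k$ nodes is colorful and has at most $s$ nodes in each block with probability at least $(2s^2+2)^{-s}$.*

*Proof.* Pad the set to $s^2$ nodes. The vector of block counts takes at most $(s^2+1)^s$ values, and $(s,\dots,s)$ is the most likely. Given such an assignment to blocks, each block is independently free of repeated colors with probability at least $1-\binom s2/s^2\ge1/2$. □

**Separating families.** For $a+c\le s$, we need a family $\mathcal S(a,c)$ of subsets of a block with the following property: for all disjoint $A,C$ of sizes $a,c$, some member contains $A$ and avoids $C$.

The construction is standard. Take $\mathcal S(0,0)=\{\emptyset\}$. Otherwise, a set that includes each color independently with probability $a/(a+c)$ works for a given pair with probability at least $1/\big((s+1)\binom{a+c}a\big)$. There are at most $s^{2s}$ pairs. Choosing sets greedily by conditional expectations gives a family of size $\binom{a+c}as^{O(1)}$ in time $s^{O(s)}$.

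For profiles, let $\mathcal S(\mathbf a,\mathbf c)$ consist of all color sets $X$ with $X_i\in\mathcal S(a_i,c_i)$ in every block. By Vandermonde's identity,
$$|\mathcal S(\mathbf a,\mathbf c)|\le\binom{|\mathbf a|+|\mathbf c|}{|\mathbf a|}s^{O(s)}.\tag{3}$$

**Tables and sketches.** A *table* of profile $\mathbf a$ assigns a value $f(A)\in\mathbb R\cup\{-\infty\}$ to each color set of that profile. Define
$$f^{\rm in}(X)=\max_{A\subseteq X}f(A),\qquad f^{\rm out}(C)=\max_{A\cap C=\emptyset}f(A),\qquad (f*g)(D)=\max_{A\sqcup B=D}\big(f(A)+g(B)\big).$$

Fix a target profile $\mathbf k\ge\mathbf a$. A *sketch* of $f$ is an array $\sigma$ indexed by $\mathcal S(\mathbf a,\mathbf k-\mathbf a)$ such that:

- **(S1)** $\sigma(X)\ge f(A)$ for every $A\subseteq X$ of profile $\mathbf a$;
- **(S2)** $\sigma(X)\le f^{\rm out}(C)$ for every $C$ of profile $\mathbf k-\mathbf a$ that avoids $X$.

The array $f^{\rm in}$ is a sketch of $f$. The entrywise maximum of two sketches is a sketch of the entrywise maximum of their tables. When $\mathbf a=\mathbf k$, the two conditions give $\max\sigma=\max f$.

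**Lemma 5.2.** *Let $f$ and $g$ have profiles $\mathbf a$ and $\mathbf b$, with $\mathbf a+\mathbf b\le\mathbf k$. Given a sketch of $f$ and the exact values $g^{\rm in}(Y)$ for $Y\in\mathcal S(\mathbf b,\mathbf k-\mathbf b)$, a sketch of $f*g$ can be computed with $3^{|\mathbf k|}s^{O(s)}$ operations max, min, and $+$.*

*Proof.* Let $\mathbf c=\mathbf k-\mathbf a-\mathbf b$. We view the arrays as having one coordinate per block. In block $i$ we use three index sets:
$$I_i=\mathcal S(a_i,b_i+c_i),\qquad K_i=\mathcal S(a_i+b_i,c_i),$$
$$J_i=\{(Z\setminus Y,\,Y):Y\in\mathcal S(b_i,a_i+c_i),\ Z\in\mathcal S(a_i,c_i)\}.$$
Each has at most $3^{k_i}s^{O(1)}$ members. By the separating property:

$(\dagger)$ For pairwise disjoint $A_i,B_i,C_i$ of sizes $a_i,b_i,c_i$, some $(P_i,Y_i)\in J_i$ has $A_i\subseteq P_i$, $B_i\subseteq Y_i$, and $C_i\cap(P_i\cup Y_i)=\emptyset$.

Below, $A_i$ and $B_i$ always have sizes $a_i$ and $b_i$. Every minimum is over a nonempty set, because a block has at least $k_i$ colors.

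*Step 1.* Start with the sketch $\sigma$ of $f$. For $i=1,\dots,s$, change coordinate $i$ from $I_i$ to $J_i$:
$$\sigma(\dots,(P_i,Y_i),\dots)\leftarrow\max_{A_i\subseteq P_i}\ \min_{X_i\in I_i:\,A_i\subseteq X_i}\sigma(\dots,X_i,\dots).$$
We claim that (S1) and (S2) remain true, where $X$ now denotes the union of the sets $P_i$ in the processed coordinates and the sets $X_i$ in the others.

For (S1), given $A$, choose its part $A_i$ in the maximum. Every term of the minimum is at least $f(A)$ by the previous invariant. For (S2), given $C$, every $A_i\subseteq P_i$ is disjoint from $C_i$. Some $X_i\in I_i$ therefore contains $A_i$ and avoids $C_i$, and that term is at most $f^{\rm out}(C)$.

*Step 2.* An index now specifies disjoint sets $P=\bigcup P_i$ and $Y=\bigcup Y_i$. Set $\rho(P,Y)=\sigma(P,Y)+g^{\rm in}(Y)$. Then:

- **(T1)** $\rho(P,Y)\ge f(A)+g(B)$ whenever $A\subseteq P$ and $B\subseteq Y$;
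- **(T2)** $\rho(P,Y)\le(f*g)^{\rm out}(C)$ for every $C$ of profile $\mathbf c$ that avoids $P\cup Y$.

(T1) follows from (S1). For (T2), assume that $\rho(P,Y)$ is finite, and take $B\subseteq Y$ with $g(B)=g^{\rm in}(Y)$. This is where exact values are needed. The set $B\cup C$ has profile $\mathbf k-\mathbf a$ and avoids $P$. By (S2), some $A$ disjoint from $B\cup C$ has $f(A)\ge\sigma(P,Y)$. The set $A\cup B$ witnesses (T2).

*Step 3.* For $i=1,\dots,s$, change coordinate $i$ from $J_i$ to $K_i$:
$$\rho(\dots,X_i,\dots)\leftarrow\max_{A_i\sqcup B_i\subseteq X_i}\ \min_{\substack{(P_i,Y_i)\in J_i\\A_i\subseteq P_i,\ B_i\subseteq Y_i}}\rho(\dots,(P_i,Y_i),\dots).$$
We maintain (T1) for disjoint $A,B$, with the requirement in a processed coordinate replaced by $A_i\cup B_i\subseteq X_i$. We maintain (T2) for every $C$ that avoids all the sets in the index.

(T1) is preserved by choosing the parts of the given $A$ and $B$ in the maximum. For (T2), every pair $A_i,B_i$ in the maximum is disjoint from $C_i$. Hence $(\dagger)$ supplies a term of the minimum to which the previous invariant applies.

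At the end, (T1) and (T2) say that $\rho$ is a sketch of $f*g$. There are $2s+1$ passes. Each produces at most $3^{|\mathbf k|}s^{O(s)}$ entries at a cost of $s^{O(s)}$ per entry. □

### 5.2 Second Idea: Growing the Solution along a Spine

We call a node set *$\beta$-buildable at $v$* if it has one of the following forms:

1. $\{v\}$;
2. $S\sqcup\{v\}$, where $S$ is $\beta$-buildable at a neighbor of $v$;
3. $S\sqcup S'$, where $S$ is $\beta$-buildable at $v$, and $S'$ is a connected set of at most $\beta$ nodes that contains a neighbor of $v$.

Every such set is connected and contains $v$.

**Lemma 5.3.** *A connected set $S$ is (a) $\lfloor|S|/2\rfloor$-buildable at each of its nodes, and (b) $\lfloor|S|/3\rfloor$-buildable at some node.*

*Proof.* Fix a spanning tree of $S$. Suppose that deleting a path ending at $v$ leaves components of at most $\beta$ nodes. Walking along the path, and adding each node followed by the components attached to it, shows that $S$ is $\beta$-buildable at $v$.

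The *heavy path* of a rooted tree starts at the root and always moves to a child with the largest subtree (Sleator and Tarjan 1983). Each component left by this path has a sibling subtree at least as large, so it contains at most half of the nodes. Rooting the tree at $v$ proves (a).

For (b), take a centroid $z$, whose deletion leaves components of at most $|S|/2$ nodes. Join through $z$ the heavy paths of the two largest components, or of all components if there are fewer than two. Every other component at $z$ has at most $|S|/3$ nodes. The components left inside the two largest have at most $|S|/4$ nodes. □

### 5.3 SpineScan

Fix a colored graph $H$, a target profile $\mathbf k$, and a bound $\beta$. We use the following tables.

- $f_{v,\mathbf a}(A)$ is the maximum weight of a colorful set with color set $A$ that is $\beta$-buildable at $v$.
- $g_{v,\mathbf b}(B)$ is the maximum weight of a colorful connected set with color set $B$ that contains a neighbor of $v$.
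- $\delta_v$ has value $w(v)$ at the singleton containing the color of $v$, and $-\infty$ elsewhere. Its profile is $\mathbf e_v$.

For $|\mathbf a|=1$, the table $f_{v,\mathbf a}$ is $\delta_v$ if $\mathbf a=\mathbf e_v$, and is identically $-\infty$ otherwise. Sets with disjoint colors are disjoint, so for $|\mathbf a|\ge2$ the definition of buildable sets gives
$$f_{v,\mathbf a}=\max\Big\{\Big(\max_{u\in\mathrm{Nbr}(v)}f_{u,\mathbf a-\mathbf e_v}\Big)*\delta_v,\ \ \max_{1\le|\mathbf b|\le\beta}f_{v,\mathbf a-\mathbf b}*g_{v,\mathbf b}\Big\}.\tag{4}$$
Terms in which a profile is zero or has a negative entry are omitted.

> **ALGORITHM 1:** SpineScan$(H,\mathbf k,\beta)$
>
> 1. **For** each $\mathbf b\le\mathbf k$ with $1\le|\mathbf b|\le\beta$, and each $Y\in\mathcal S(\mathbf b,\mathbf k-\mathbf b)$:
>    - Let $H_Y$ be the subgraph of $H$ induced by the nodes with colors in $Y$.
>    - Call SpineScan$(H_Y,\mathbf b,\lfloor|\mathbf b|/2\rfloor)$.
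>    - For each node $v$ of $H$, set $g^{\rm in}_{v,\mathbf b}(Y)$ to the largest value returned for a neighbor of $v$.
> 2. **For** each nonzero $\mathbf a\le\mathbf k$ in order of increasing $|\mathbf a|$, and each node $v$, compute a sketch of $f_{v,\mathbf a}$. Use $f^{\rm in}_{v,\mathbf a}$ if $|\mathbf a|=1$, and otherwise use (4) and Lemma 5.2.
> 3. **Return**, for each $v$, the largest entry of the sketch of $f_{v,\mathbf k}$.

**Theorem 5.4.** *For every graph, $k\ge2$, and $\epsilon\in(0,1)$, there is a randomized monotone program over max, min, and $+$, of size*
$$3^k\,2^{O(\sqrt k\log^2k)}(n+m)\log(2/\epsilon),$$
*that outputs $\psi_1,\dots,\psi_k$ with probability at least $1-\epsilon$ on every real weight vector. With unit-cost arithmetic, it can be generated and run within the same time bound. Maximizing sets can be recovered with an additional factor $O(\log n)$.*

*Proof.* We first show, by induction on $|\mathbf k|$, that SpineScan returns $\max f_{v,\mathbf k}$ whenever $\beta\le|\mathbf k|/2$. By the induction hypothesis and Lemma 5.3(a), a recursive call returns for each $u$ the maximum weight of a colorful connected set of profile $\mathbf b$ in $H_Y$ that contains $u$. Step 1 therefore computes $g^{\rm in}_{v,\mathbf b}$ exactly. The values $\delta_v^{\rm in}$ are known as well, so Lemma 5.2 applies to every product in (4), and the claim follows.

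By Lemma 5.3(b), the largest value returned by SpineScan$(G,\mathbf k,\lfloor|\mathbf k|/3\rfloor)$ is the maximum weight of a colorful connected set of profile $\mathbf k$. We make this call for every profile with $1\le|\mathbf k|\le k$, under $\lceil(2s^2+2)^s\ln(k/\epsilon)\rceil$ independent colorings, and keep the maximum for each size. No output exceeds the true value. By Lemma 5.1 and a union bound, all outputs are correct with probability at least $1-\epsilon$. The sequence of operations does not depend on the weights.

Next we bound the cost. Let $T(j)(n+m)$ be the largest cost of a call with $|\mathbf k|=j$ and $\beta=\lfloor j/2\rfloor$. By (3) and Lemma 5.2, there is a $Q=s^{O(s)}$ such that
$$T(j)\le Q\Big(3^j+\max_{1\le b\le j/2}\binom jbT(b)\Big),$$
where the second term is absent for $j=1$. Since $\binom jb4^b\le4^j$ for $b\le j/2$, induction gives $T(j)\le4^j(2Q)^{1+\log_2j}$.

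A top-level call with $|\mathbf k|=j\le k$ only uses $b\le j/3$. In this range $2b\le j-b$, so
$$\binom jb4^b\le\binom jb2^{j-b}\le3^j.$$
Its cost is therefore $3^kQ^{O(\log k)}(n+m)$, and $Q^{O(\log k)}=2^{O(\sqrt k\log^2k)}$. The profiles, the colorings, and the index computations contribute a further factor $s^{O(s)}\log(2/\epsilon)$.

Finally, to recover a set, fix a coloring and a profile that attain its value. Split the remaining nodes into $2k$ nearly equal groups. Delete each group in turn if doing so leaves the value unchanged. Every surviving group meets every remaining optimal set, so at most $k$ groups survive. While at least $2k$ nodes remain, a round removes at least a quarter of them. One more round then leaves exactly an optimal set. This takes $O(k\log n)$ calls. □

Theorem 5.4 and Corollary 3.2 together show that the optimal base for linear-size randomized monotone programs is exactly 3, for every regular score.

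## 6 EXTENSIONS

### 6.1 Parametric Scores, Supernodes, and Edge Costs

Suppose that the nodes also have nonnegative integer baseline counts with total $B_{\max}$. As in Cadena et al. (2019), we keep a separate table for each baseline total, and combine all pairs of totals in (4). A recursive call returns the answers for all totals together, so the cost grows by a single factor $O((B_{\max}+1)^2)$. This optimizes every score that is nondecreasing in the event count when the baseline total is fixed.

In a refined graph, give baseline 1 to the non-significant nodes and 0 to the supernodes. Only totals up to $k$ matter. Regular scores can thus be optimized over sets of effective size at most $k$ within the bound of Theorem 5.4, for each significance level.

For the NetWorth objective, let the tables record node prizes minus the edge costs of the tree being built. We add the negated cost of edge $(u,v)$ in the two maxima over neighbors, in Step 1 and in (4). Adding a number to a sketch gives a sketch of the shifted table, and the proof of Lemma 5.3 applies to the optimal tree itself. The bound is unchanged.

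### 6.2 Algorithms That Are Not Monotone

In the *heaviest triple* problem, we are given a prime $N$ and arrays $a_1,a_2,a_3$ of polynomially bounded nonnegative integers indexed by $\mathbb Z_N$. The goal is to maximize $a_1(y_1)+a_2(y_2)+a_3(y_3)$ subject to $y_1+y_2+y_3=0$. Solving it decides whether a given array is an upper bound on a max-plus convolution.

**Theorem 6.1.** *Let $c\ge1$. Suppose that, for polynomially bounded integer weights, some algorithm computes either $\psi_k$ or $OPT(F,k)$ for the elevated mean score $F(S)=W(S)^2/|S|$ in time $c^k(n+m)^{1+o(1)}$. Then heaviest triple has a randomized algorithm with running time $N^{1+\log_3c+o(1)}$.*

*Proof.* Take the largest $t$ with $3^{3t^2}\le N$, and build the graph of Section 4.2 with a random $\Gamma$. Both $3^k$ and $m$ are $N^{1+o(1)}$. Let $a_{\max}\ge1$ bound the array entries, and let $\mu=3ka_{\max}$. Give weight 0 to the routers, $\mu+a_j(y)$ to $v_{j,y}$, and $\mu$ to the other sensors.

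A perfect set has weight $\Delta\Lambda\mu$ plus the value of its triple. By Lemma 4.2(a), every other connected set of at most $k$ nodes has weight at most $(\Delta\Lambda-1)(\mu+a_{\max})<\Delta\Lambda\mu$. Hence $\psi_k$ determines the answer whenever $\Gamma$ covers all triples.

For the elevated mean, a connected set with at least two nodes and $i$ sensors has size at least $i(\Delta+1)/\Delta$. If it has at most $k$ nodes and is not perfect, its score is at most
$$(\mu+a_{\max})^2(\Delta\Lambda-1)\frac{\Delta}{\Delta+1}<\mu^2\Delta\Lambda\,\frac{\Delta}{\Delta+1},$$
because $(1+\frac1{3k})^2\le1+\frac1k$. The left side also bounds the score of a single node, and every perfect set scores at least the right side. The optimal score is therefore $\psi_k^2/k$. □

Base 2 would thus give exponent below $1.64$ for heaviest triple. For comparison, the recent 3SUM algorithm of Alman and Vassilevska Williams (2026) has exponent $1.9992$. Theorem 6.1 is only a reduction, and we claim no unconditional lower bound outside the monotone model.

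## 7 CONCLUSIONS

The cost of color coding for graph scan statistics has two exponential factors. The factor $e^k$, which comes from repeating the coloring, can be reduced to $2^{o(k)}$. The factor $3^k$, which comes from joining branches, is necessary for every monotone program of near-linear size. A monotone program with base 2 must have degree at least $2-\log_32>1.36$ in the size of the graph.

These results are asymptotic. The lower-order factor in our algorithm is large, and we do not claim a speedup for the small values of $k$ used in practice. The best base for unrestricted near-linear algorithms with large weights remains open.

## APPENDIX

## A HARDNESS OF DETECTING ZERO-SUM TRIPLES

We first construct a random triple-free set that is very unlikely to miss any given large set of variables. It combines the random dilations of Erdős (1965) with a threshold rule in the style of the niveau sets of Ruzsa (1991).

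**Lemma A.1.** *Let $N>12$ be prime, let $\ell\ge1$ be an integer, and let $h=2^{10\ell+9}$. There is a random triple-free set $R\subseteq\mathcal V$ such that $\Pr[R\cap H=\emptyset]\le2^{-\ell^2}$ for every $H\subseteq\mathcal V$ with $|H|\ge h$.*

*Proof.* Let $I$ be the set of residues strictly between $N/3$ and $2N/3$. Then $|I|\ge N/4$, and no three members of $I$, repeated or not, sum to zero modulo $N$.

We perform $3\ell$ independent rounds. In each round, choose $u,b_1,b_2\in\mathbb Z_N$ uniformly and independently, and let $b_3=-b_1-b_2$. Variable $(j,y)$ *passes* the round if $uy+b_j\in I$. Let $R$ consist of the variables that fail fewer than $\ell$ rounds.

The three values associated with a triple sum to zero, so some member of the triple fails in each round. One member therefore fails at least $\ell$ times, and $R$ is triple-free.

Given $H$, choose $H_0\subseteq H$ with a common first coordinate and $|H_0|\ge2^{10\ell+7}$. Call round $i$ *good* if at least one eighth of $H_{i-1}$ passes it. In that case, let $H_i$ be the members of $H_{i-1}$ that pass. Otherwise call the round *bad* and let $H_i=H_{i-1}$. We always have $|H_i|\ge|H_0|/8^{3\ell}\ge2^{\ell+7}$.

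Condition on the rounds before $i$. Since $N$ is prime, the members of $H_{i-1}$ pass round $i$ pairwise independently, each with probability at least $1/4$. By Chebyshev's inequality, the round is bad with probability at most $16/|H_{i-1}|\le2^{-\ell-3}$. The probability of at least $\ell$ bad rounds is therefore at most
$$2^{3\ell}\cdot2^{-(\ell+3)\ell}=2^{-\ell^2}.$$
The members of $H_{3\ell}$ pass every good round. If fewer than $\ell$ rounds are bad, they belong to $R$. □

*Proof of Lemma 4.1.* Let $L$ be the size of the program. We may assume that $L\le N^2$. Set $\ell=\lceil\sqrt{\log_2(4N^2)}\rceil$, and take $h$ and $R$ from Lemma A.1. Then $h=2^{O(\sqrt{\log N})}$, and we may assume that $N$ is large enough that $h\le N/6$.

Say that the program *accepts* when its output is at least $\tau$. The probability of accepting a uniformly random triple plus the probability of rejecting $R$ is at least $4/3$. Fix a deterministic program in the support for which this still holds. Each of the two probabilities is then at least $1/3$.

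**Approximators.** To every value $g$ in the program we assign a function of $X\subseteq\mathcal V$ of the form
$$\tilde g(X)=\max\Big\{\theta_g,\ \max_{v\in X\cap D_g}\gamma_{g,v}\Big\},\qquad D_g\subseteq\mathcal V,\quad|D_g|<h.$$
Inputs and constants already have this form.

For an operation $g=\omega(g_1,g_2)$, let $p(X)=\omega(\tilde g_1(X),\tilde g_2(X))$. This function is monotone in $X$ and depends only on $X\cap(D_{g_1}\cup D_{g_2})$. Sort all variables by nonincreasing $p(\{v\})$. Let $H_g$ consist of the first $h$ variables and $D_g$ of the first $h-1$. Let $\theta_g$ be the $h$th value, and let $\gamma_{g,v}=p(\{v\})$. Then
$$\tilde g(X)=\max\Big\{\theta_g,\ \max_{v\in X}p(\{v\})\Big\}.$$
This definition has two consequences.

1. If $X$ meets $H_g$, then $\tilde g(X)\le p(X)$, by the monotonicity of $p$.
2. If $X$ is a triple with at most one variable in $D_{g_1}\cup D_{g_2}$, then $p(X)=p(\{v\})$ for some $v\in X$. Hence $\tilde g(X)\ge p(X)$.

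**Triple-free inputs.** The probability that $R$ misses some $H_g$ is at most $L2^{-\ell^2}\le1/4<1/3$. Some outcome $R$ is therefore rejected and meets every $H_g$. By property 1, the monotonicity of the operations, and induction, $\tilde g(R)\le g(R)$ for every $g$. For the output $o$, this gives $\theta_o<\tau$.

**Triples.** Call a triple *exceptional* if it has at least two variables in $D_{g_1}\cup D_{g_2}$ for some operation. Two variables lie in at most one triple, so at most $2h^2L$ triples are exceptional.

For any other triple $X$, property 2 and induction give $\tilde o(X)\ge o(X)$. If such a triple is accepted, it must meet $D_o$, since $\theta_o<\tau$. Each variable lies in $N$ triples, so at most $hN$ triples meet $D_o$.

At least $N^2/3$ triples are accepted, and therefore
$$N^2/3\le2h^2L+hN.$$
Since $h\le N/6$, we conclude that $L\ge N^2/(12h^2)=N^2/2^{O(\sqrt{\log N})}$. □
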